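\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage{caption}
\DeclareCaptionType{algorithm}[Algorithm][List of Algorithms]
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sFDR}{\operatorname{sFDR}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dd}{\,\mathrm d}

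\title{The price of stability in false discovery rate control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two studies of the same question can both control the false discovery
rate (FDR), both have high power, and report almost disjoint lists of
discoveries. We determine how much of this disagreement can be avoided.
Call one minus the expected Dice overlap of two reports their
\emph{turnover}. Consider $m$ Gaussian test statistics, with correlation
$1-\sigma^2$ between the two analyses. A procedure must have FDR at most
$\alpha$ and, on average, miss at most a fraction $\beta$ of any $k$
effects of size at least $\tau$. As $L=\log(m/k)\to\infty$, for $\tau$
above the usual boundary $\sqrt{2L}$, the minimax turnover is
\[
 (1-\alpha-\beta)\,
 \erf\!\Big(\frac{\sigma}{2}\big(\tau-\sqrt{\tau^2-2L}\big)\Big)+o(1).
\]
Lists that agree across replicate studies therefore need a sample size
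of order $L^2$, although order $L$ suffices for FDR control with high
power. The lower bound comes from the winner's curse and covers
subsampling, bagging, and the fractional reports of the stable FDR
framework. The upper bound uses a tempered e-BH procedure with a shared
random seed. That procedure controls FDR and turnover in finite samples,
under arbitrary unknown correlation, without knowing $k$ or $\tau$.
Without a shared seed, replicate lists have worst-case turnover at least
$1/2$ at every sample size. For independent tests, fractional reports
reach the optimal boundary with no randomization.
\end{abstract}

\section{Introduction}

Lists of discoveries often change when a study is repeated.
\citet{EZD06} estimated that thousands of patients are needed before two
lists of prognostic genes for breast cancer share half their entries.
In nine comparisons between pairs of cancer cohorts, \citet{Ang26} found
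Jaccard indices between $.229$ and $.547$ for lists selected by the
Benjamini--Hochberg (BH) procedure \citep{BH95}. Such disagreement is
compatible with FDR control, since each list can be a different sample
of the true effects.

\citet{Ram26} proposed reporting an allocation in $[0,1]$ for each
hypothesis and controlling the expected share given to nulls, the
\emph{stable FDR} (sFDR). That paper supplies a wrapper for pooling
reruns and continuous versions of standard procedures. Its guarantees
concern error control, continuity, and Monte Carlo precision at fixed
data. They leave open how closely the reports of two analysts can be
made to agree, and what this agreement costs in power.

We answer both questions for Gaussian test statistics.
Theorem~\ref{thm:main} gives the exact asymptotic tradeoff among false
discoveries, missed discoveries, and disagreement. It ranges from
slightly perturbed analyses to independent replications. At the signal
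strength where BH becomes powerful, every valid and powerful procedure
has replicate reports that are nearly disjoint for some effect vector.
This includes the sFDR wrapper. Guaranteed agreement multiplies the
required sample size by a factor of order $\log(m/k)$.

The two halves of the proof meet at one constant. If effect sizes have
an exponential tail of rate $\lambda$, a selected statistic is more
likely to fall than to rise in the second analysis, by a margin of
about $\erf(\sigma\lambda/2)$. Raising the threshold does not reduce
this margin, and we show that every procedure pays it. Conversely,
allocations whose logarithms have slope at most $\lambda$ have turnover
at most $\erf(\sigma\lambda/2)$, whatever the effects and correlations.

\paragraph{Related work.}
The boundary $\sqrt{2\log(m/k)}$ for multiple testing without a stability
requirement was studied by \citet{AC17} and made sharp over all
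procedures by \citet{ACR24}. \citet{EZD06} calculate the overlap of
top-ranked lists under a specified effect distribution, whereas we
optimize over all procedures. Subsampling and bagging are standard ways
to stabilize a selection \citep{MB10,SBW24}, and \citet{LSBW25} give
top-$k$ sets that are stable to deleting one observation. The preprint
\citet{Rep26} studies limits on reproducibility in feature selection and
the effect of bagging, and compares several FDR methods empirically. We
do not use its results and have not made a detailed comparison with them.

Agreement under a shared seed is the notion of replicability of
\citet{ILPS22}, from whom we take the device of random thresholds.
A squared logarithm appears in exactly replicable learning of finite
classes \citep{Bun23}. \citet{HIKLY24} and \citet{HIY25} study approximate
replicability, measured by an absolute number of differing decisions or
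by a fraction of the whole domain. Our loss is relative to the random
size of the reports, and we obtain its exact limit under an FDR
constraint. Our procedures build on e-BH \citep{WR22}, its randomized
versions \citep{XR23}, and the fractional self-consistency condition of
\citet{Ram26}. Exponential weights and exponential shifts are familiar
sources of stability \citep{MT07,MPX13}. That an exponential prior gives
a constant selection bias is an instance of Tweedie's formula
\citep{Efron11}.

\paragraph{Paper outline.}
Section~\ref{sec:model} defines turnover and states the main theorem.
Section~\ref{sec:temper} proves an overlap inequality, and
Section~\ref{sec:ebh} uses it to prove the upper bound.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:seedless} treats reports without a shared seed, and
Section~\ref{sec:discussion} discusses the scope of the results.
Appendix~\ref{app:round} contains two calculations used for rounding.

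\section{Turnover and its minimax value}\label{sec:model}

We test $H_i:\theta_i\le0$ for $i\in[m]$. Two analyses observe
\begin{equation}\label{eq:model}
 X=\theta+\sqrt{1-\sigma^2}\,G+\sigma G_1,\qquad
 X'=\theta+\sqrt{1-\sigma^2}\,G+\sigma G_2,
\end{equation}
where $G,G_1,G_2$ are independent $N(0,\Sigma)$ vectors. The correlation
matrix $\Sigma$ is arbitrary and unknown, and $\sigma\in(0,1]$ is given.
The case $\sigma=1$ describes independent replicate studies. Smaller
values describe two analyses of the same data, as in the rerun model of
\citet[Section~5]{Ram26}. The midpoint $\bar X=(X+X')/2$ is independent
of the half-difference $D=(X-X')/2\sim N(0,\sigma^2\Sigma/2)$.

A \emph{procedure} consists of a measurable map $a$ into $[0,1]^m$ and an
exchangeable pair $(\omega,\omega')$ independent of the data, with law
not depending on $\theta$. Its reports are $A=a(X,\omega)$ and
$A'=a(X',\omega')$. A binary report is a \emph{list}. When
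$\omega=\omega'$ the analysts use a \emph{shared seed}. When the two are
independent, they represent private randomization. In replicate studies
with i.i.d.\ Gaussian rows and $\Sigma=I$, we can take $X$ to be the
standardized mean and put the centered rows in $\omega$. Our lower
bounds for replication thus cover every use of the raw rows.

Write $s(a)=\sum_ia_i$. The stable FDR of \citet{Ram26} is
\[
 \sFDR=\E\left[\frac{\sum_{i:\theta_i\le0}A_i}{1\vee s(A)}\right].
\]
For lists it is the ordinary FDR. The \emph{$(k,\tau)$-miss rate} is the
supremum of $\E[|K|^{-1}\sum_{i\in K}(1-A_i)]$ over all $\theta$ and all
sets $K$ with $|K|\ge k$ and $\min_{i\in K}\theta_i\ge\tau$. The effects
outside $K$ are unrestricted.

\begin{definition}[Turnover]
For $a,a'\in[0,\infty)^m$, let
\[
 d(a,a')=\frac{\sum_i|a_i-a_i'|}{s(a)+s(a')},\qquad 0/0=0.
\]
The turnover of a procedure at $(\theta,\Sigma)$ is $\E[d(A,A')]$.
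\end{definition}

For lists $r,r'$ that are not both empty, $1-d$ is the Dice overlap
$2|r\cap r'|/(|r|+|r'|)$. Consider the procedures that have sFDR at most
$\alpha$ for all $(\theta,\Sigma)$ and $(k,\tau)$-miss rate at most
$\beta$ for all $\Sigma$. The \emph{minimax turnover} $\rho^*$ is the
infimum of $\sup_{\theta,\Sigma}\E[d(A,A')]$ over these procedures.
With $\Phi$ and $\phi$ the standard normal distribution function and
density, put
\[
 L=\log(m/k),\qquad \lambda_*=\tau-\sqrt{\tau^2-2L},\qquad
 \Gamma(u)=2\Phi(u/\sqrt2)-1=\erf(u/2).
\]

\begin{theorem}[Minimax turnover]\label{thm:main}
Fix $\alpha,\beta,\varepsilon>0$ with $\alpha+\beta<1$. Along every
sequence $(m,k,\tau,\sigma)$ with $L\to\infty$ and
$\tau\ge(1+\varepsilon)\sqrt{2L}$,
\begin{equation}\label{eq:main}
 \rho^*=(1-\alpha-\beta)\,\Gamma(\sigma\lambda_*)+o(1).
\end{equation}
The upper bound is attained by lists with a shared seed. The lower bound
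holds for all procedures, even if sFDR, miss rate, and turnover are
evaluated only at $\Sigma=I$.
\end{theorem}

The two bounds are proved in Sections~\ref{sec:upperproof}
and~\ref{sec:lowerproof}. Both use the following elementary facts, in
which $c=\{1-(1+\varepsilon)^{-2}\}^{1/2}$:
\begin{equation}\label{eq:facts}
 \lambda_*\tau-\frac{\lambda_*^2}2=L,\qquad
 \frac L\tau\le\lambda_*\le\frac{2L}{\tau}\le\frac{\sqrt{2L}}{1+\varepsilon},
 \qquad \tau-\lambda_*\ge c\tau,\qquad
 \lambda_*(\tau-\lambda_*)\ge cL.
\end{equation}

\subsection{Consequences for sample size and reruns}

\begin{corollary}[A squared logarithm]\label{cor:n}
Fix $\sigma$ and $0<\rho<1-\alpha-\beta$, and let $u_\rho$ solve
$(1-\alpha-\beta)\Gamma(u_\rho)=\rho$. The infimum of the values of
$\tau$ for which $\rho^*\le\rho$ is $(1+o(1))\,\sigma L/u_\rho$.
\end{corollary}
\begin{proof}
At $\tau=\sigma L/u$ we have $\sigma\lambda_*\to u$. Apply
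Theorem~\ref{thm:main} with $u$ on either side of $u_\rho$, and note that
$\rho^*$ is nonincreasing in $\tau$.
\end{proof}

For replicate studies of size $n$ and standardized effects $\delta$, we
have $\tau=\delta\sqrt n$. FDR control with high power is possible from
$n\sim2L/\delta^2$. Turnover $\rho$ requires
$n\sim L^2/(u_\rho\delta)^2$, which is about $L^2/(\pi\rho^2\delta^2)$
when $\alpha,\beta,\rho$ are small.

\begin{example}[BH and the sFDR wrapper]
Let $\sigma=1$, $\Sigma=I$, and $\tau=C\sqrt L$ for a large constant $C$.
BH has vanishing miss rate. Indeed, with high probability most p-values
in $K$ are below $\alpha k/(2m)$, and BH rejects all of these once they
number at least $k/2$. The miss rate also vanishes for Stable-BH and for
the wrapper of \citet{Ram26} applied to a fixed number of BH runs, each
on a fixed fraction of the rows. This is because both give allocation
one to hypotheses selected in every run. All three control sFDR at
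$\alpha$, and $\lambda_*\to\infty$. Letting $\beta\downarrow0$ in the
lower bound shows that each has expected Dice overlap at most
$\alpha+o(1)$ for some $\theta$.
\end{example}

\begin{corollary}[Reports built from reruns]\label{cor:B}
Suppose each analyst observes $B$ vectors
$\theta+\sqrt{1-\sigma^2}\,G+\sigma G_b$, where $G$ is common and the
$2B$ vectors $G_b$ are independent. Put $v=1-\sigma^2+\sigma^2/B$.
Then Theorem~\ref{thm:main} holds with $(\tau,\sigma)$ replaced by
$(\tau/\sqrt v,\ \sigma/\sqrt{Bv})$.
\end{corollary}
\begin{proof}
The two averages of the runs, divided by $\sqrt v$, follow
\eqref{eq:model} with the stated parameters. At $\Sigma=I$, the
deviations of the runs from their averages can be put in
$(\omega,\omega')$.
\end{proof}

For example, fix $\sigma<1$, $r>1$, and $b>0$. If
$\tau^2=2r(1-\sigma^2)L$ and $B\sim bL$, the argument of $\Gamma$ tends to
$\sigma(\sqrt r-\sqrt{r-1})\{2/(b(1-\sigma^2))\}^{1/2}$. At this signal
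strength, order $\log(m/k)$ reruns are necessary and sufficient for a
fixed small turnover.

\section{Tempered e-values and an overlap inequality}\label{sec:temper}

The numerator and denominator of $d$ are dependent, and neither need
concentrate when the tests are correlated. The following inequality
bounds their expected ratio directly.

\begin{lemma}[Overlap inequality]\label{lem:overlap}
Let $f:\R\to(0,\infty)$ have a $\Lambda$-Lipschitz logarithm, and apply
$f$ coordinatewise. For every $x\in\R^m$ and every $\Sigma$,
\[
 \E[d(f(x+D),f(x-D))]\le\Gamma(\sigma\Lambda).
\]
\end{lemma}
\begin{proof}
Put $w_i=f(x_i)$ and $Y=\Lambda D$. Each $Y_i$ has standard deviation
$b=\sigma\Lambda/\sqrt2$, and both values $f(x_i\pm D_i)$ lie in
$[w_ie^{-|Y_i|},w_ie^{|Y_i|}]$. If $S_-$ and $S_+$ are the sums of the
coordinatewise minima and maxima of the two vectors, then
\[
 1-d=\frac{2S_-}{S_-+S_+}\ge\frac{\sum_iw_ie^{-|Y_i|}}{F(Y)},
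 \qquad F(y)=\sum_jw_j\cosh y_j.
\]
We now use the conditioning argument of \citet{Khatri67} and
\citet{Sidak67}. Fix $i$ and write $Y=Y_iv+Z$, with $v$ deterministic and
$Z$ a centered Gaussian vector independent of $Y_i$. The theorem of
\citet{Anderson55} states that $\Prob(tv+Z\in C)$ is even and
nonincreasing in $|t|$ for every symmetric convex set $C$. The
superlevel sets of $1/F$ are symmetric and convex, so
$\E[1/F(Y)\mid Y_i]$ is a nonincreasing function of $|Y_i|$. Two
nonincreasing functions of one variable have nonnegative covariance.
Together with Jensen's inequality, this gives
\[
 \E\left[\frac{e^{-|Y_i|}}{F(Y)}\right]
 \ge\frac{\E[e^{-|Y_i|}]}{\E[F(Y)]}
 =\frac{2e^{b^2/2}\Phi(-b)}{e^{b^2/2}\sum_jw_j}.
\]
Multiply by $w_i$ and sum to obtain
$\E[1-d]\ge2\Phi(-b)=1-\Gamma(\sigma\Lambda)$.
\end{proof}

The lemma suggests limiting the rate at which evidence grows with the
test statistic.

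\begin{definition}[Tempered e-value]
For a slope limit $\Lambda>0$, let $\lambda_\ell=\ell\wedge\Lambda$ and
\[
 \mathsf e(x)=\sum_{\ell\ge1}
 \frac{\exp(\lambda_\ell x-\lambda_\ell^2/2)}{\ell(\ell+1)}.
\]
\end{definition}

This is a mixture of likelihood ratios, so $\E[\mathsf e(X_i)]\le1$
whenever $\theta_i\le0$. The derivative of $\log\mathsf e$ is a weighted
mean of the $\lambda_\ell$ and lies in $(0,\Lambda]$. For
$0<\lambda\le\Lambda$ and $x\ge\lambda$, the term
$\ell=\lceil\lambda\rceil$ has $\lambda\le\lambda_\ell\le\lambda+1$, so
$\mathsf e(x)\ge e^{\lambda x-\lambda^2/2}/\{2(\lambda+2)^2\}$.
Consequently, if $0<\lambda\le\Lambda\wedge\sqrt{2L}$ and $y\ge L$, then
\begin{equation}\label{eq:clear}
 \Prob\{\log\mathsf e(X_i)<y\}\le
 \Phi\!\left(\frac{y+\log\{2(\lambda+2)^2\}}\lambda+\frac\lambda2-\tau\right)
 \quad\text{whenever }\theta_i\ge\tau.
\end{equation}

\begin{example}[A Bonferroni allocation]\label{ex:bonf}
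The report $A_i=1\wedge\{\alpha\mathsf e(X_i)/m\}$ has expected null
allocation at most $\alpha$, and so controls sFDR. Conditioning on
$\bar X$ and applying Lemma~\ref{lem:overlap} bounds its turnover by
$\Gamma(\sigma\Lambda)$ for all $(\theta,\Sigma)$. Its power is governed
by $\log m$ in place of $\log(m/k)$.
\end{example}

\section{Tempered e-BH under arbitrary correlation}\label{sec:ebh}

To replace $\log m$ by $\log(m/k)$, the cutoff must adapt to the number
of signals. Algorithm~\ref{alg:main} chooses among widely spaced random
cutoffs, so that two analysts usually choose the same one. It then
rounds the allocation to a list.

\begin{algorithm}[!htb]
\centering
\fbox{\begin{minipage}{.93\linewidth}\small
\textbf{Inputs.} Statistics $X$; level $\alpha\in(0,1)$; slope limit
$\Lambda>0$; spacing $M\ge1$. For $j\ge1$ put
\[
 t_j=M(j-1)j(j+1)/3,\qquad r_j=\lceil me^{-t_j}\rceil,
 \qquad\text{so that}\quad t_{j+1}-t_j=Mj(j+1).
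\]
\textbf{Shared seed.} Independent uniform variables
$V_j\in[t_j,t_{j+1}]$, $W\in[0,M]$, and $U_1,\ldots,U_m\in[0,1]$.
\begin{enumerate}[leftmargin=1.8em,itemsep=3pt]
\item \textbf{Temper.} Set $Z_i=\log\{\alpha\mathsf e(X_i)\}-M$ and sort
these as $Z_{[1]}\ge\cdots\ge Z_{[m]}$.
\item \textbf{Step up.} Let $J=\min\{j:Z_{[r_j]}\ge V_j\}$. If there is
no such $j$, set $J=\infty$ and report nothing.
\item \textbf{Allocate.} Set $A_i=1\wedge\exp(Z_i-V_J+W)$.
\item \textbf{Round.} Report the list $R=\{i:U_i\le A_i\}$.
\end{enumerate}
\end{minipage}}
\caption{Tempered e-BH. The search in step 2 can stop once $t_j>Z_{[1]}$.}
\label{alg:main}
\end{algorithm}

\begin{theorem}[Finite-sample guarantees]\label{thm:ebh}
For all $m,\theta,\Sigma,\sigma$, Algorithm~\ref{alg:main} has the
following properties.
\begin{enumerate}[label=(\roman*)]
\item The FDR of $R$ and the sFDR of $A$ are at most $\alpha$.
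\item With $u=\sigma\Lambda$,
\[
 \E[d(A,A')]\le\Gamma(u)+\frac{\sqrt2\,u}M,\qquad
 \E[d(R,R')]\le\Gamma(u)+\frac{162\,e^{u^2/4}}M.
\]
\item For every $(k,\tau)$ with $L\ge1$ and every
$0<\lambda\le\Lambda\wedge\sqrt{2L}$, both reports have miss rate at most
\begin{equation}\label{eq:miss}
 2\Phi\!\left(\frac{L+\Delta}\lambda+\frac\lambda2-\tau\right),
\end{equation}
where $\Delta=\log(1/\alpha)+C(M+M^{1/3}L^{2/3})$ and $C$ is an absolute
constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $J<\infty$, at least $r_J\ge me^{-t_J}$ allocations equal one.
Also $A_i\le\alpha\mathsf e(X_i)e^{-t_J}$. Given $(X,V,W)$, the null
share of $A$ and the expected false discovery proportion of $R$ are
therefore both at most
\[
 \sum_{i:\theta_i\le0}\frac{A_i}{r_J}
 \le\frac\alpha m\sum_{i:\theta_i\le0}\mathsf e(X_i).
\]
Taking expectations proves (i).

(ii) Put $\mu_j=\E[Z_{[r_j]}\mid\bar X]$, which also equals
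$\E[Z'_{[r_j]}\mid\bar X]$, and let $\bar J=\min\{j:\mu_j\ge V_j\}$.
Write $D=(\sigma/\sqrt2)\Sigma^{1/2}\xi$ with $\xi$ standard normal. The
rows of $\Sigma^{1/2}$ have unit length, and an order statistic is
$1$-Lipschitz in the sup norm. Given $\bar X$, the variable $Z_{[r_j]}$
is thus a $(u/\sqrt2)$-Lipschitz function of $\xi$. The Gaussian
Poincar\'e inequality bounds its conditional standard deviation by this
Lipschitz constant. If $J\ne\bar J$, some $V_j$ lies between $Z_{[r_j]}$
and $\mu_j$. Hence
\begin{equation}\label{eq:scale}
 \Prob(J\ne\bar J)+\Prob(J'\ne\bar J)
 \le2\sum_{j\ge1}\frac{u/\sqrt2}{Mj(j+1)}=\frac{\sqrt2\,u}M.
\end{equation}
Since $d\le1$, we may pay this amount and use $\bar J$ in both reports.
Condition on $(\bar X,V)$. This fixes $\bar J$ and leaves the law of
$(D,W,U)$ unchanged. If $\bar J=\infty$, both reports are empty.
Otherwise Lemma~\ref{lem:overlap} applies for each value of $W$ and
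gives the bound for $A$.

For the lists, write $A(w),A'(w)$ for the allocations at $W=w$, and put
\[
 x_i=\log\{\alpha\mathsf e(\bar X_i)\}-M-V_{\bar J},\qquad
 \bar s(w)=\sum_i(1\wedge e^{w+x_i}).
\]
Since $\mathsf e$ is increasing and $X_i\vee X_i'\ge\bar X_i$, we have
$s(A(w))+s(A'(w))\ge\bar s(w)$. The derivative of $1\wedge e^y$ is at
most $e^{-|y|}$, so
\[
 |A_i(w)-A_i'(w)|
 \le\int_{-\Lambda|D_i|}^{\Lambda|D_i|}e^{-|w+x_i+y|}\dd y
 \le2\sinh(\Lambda|D_i|)\,e^{-|w+x_i|}.
\]
Moreover $\E[\sinh(\Lambda|D_i|)]\le\E[\cosh(\Lambda D_i)]=e^{u^2/4}$.
By Lemmas~\ref{lem:round} and~\ref{lem:integral}, rounding adds at most
\[
 \frac{40\,e^{u^2/4}}M\int_0^M
 \frac{\sum_ie^{-|w+x_i|}}{\{1\vee\bar s(w)\}^2}\dd w
 \le\frac{160\,e^{u^2/4}}M
\]
to the turnover. Add \eqref{eq:scale} and use $u\le e^{u^2/4}$.

(iii) Let $j\ge2$ be the first index with $t_j\ge L+\log2$, so that
$r_j\le\lceil k/2\rceil$. Call $i\in K$ \emph{clear} if $Z_i\ge t_{j+1}$.
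If at least half of $K$ is clear, then $J\le j$ and $V_J\le t_{j+1}$.
Every clear index then has $A_i=1$. In all cases, the missed fraction of
$K$ is at most twice the fraction that is not clear.

The choice of $j$ gives $(j-2)^3\le3t_{j-1}/M\le6L/M$, and
$t_{j+1}=t_{j-1}+2Mj^2$. Thus $t_{j+1}\le L+O(M+M^{1/3}L^{2/3})$.
Apply \eqref{eq:clear} with $y=t_{j+1}+M+\log(1/\alpha)$, noting that
$\log\{2(\lambda+2)^2\}=O(L^{2/3})$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}\label{sec:upperproof}

Put $\kappa=L^{-1/10}$ and $\lambda_+=(1+\kappa)\lambda_*$. By
\eqref{eq:facts}, eventually $\lambda_+\le\sqrt{2L}$, and
\[
 \lambda_+\tau-\frac{\lambda_+^2}2
 =L+\kappa\lambda_*(\tau-\lambda_*)-\frac{\kappa^2\lambda_*^2}2
 \ge L+cL^{9/10}-L^{4/5}.
\]
It follows that
\begin{equation}\label{eq:power}
 \frac{L+\Delta}{\lambda_+}+\frac{\lambda_+}2-\tau\longrightarrow-\infty
 \qquad\text{whenever }\Delta=O(L^{5/6}).
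\end{equation}
Run Algorithm~\ref{alg:main} at level $\alpha_L=1/L$, with
$\Lambda=\lambda_+$ and $M=\sqrt L$. By \eqref{eq:power}, the bound
$\beta_L$ in \eqref{eq:miss} tends to zero. With $u=\sigma\lambda_+$, the
turnover is at most $\Gamma(u)+o(1)$. This follows from
Theorem~\ref{thm:ebh}(ii) when $u^2\le\log L$, and from $d\le1$
otherwise. Concavity gives $\Gamma(u)\le(1+\kappa)\Gamma(\sigma\lambda_*)$.
We have thus obtained turnover at most $\Gamma(\sigma\lambda_*)+o(1)$
with vanishing FDR and miss rate.

It remains to spend the allowances $\alpha$ and $\beta$. Using the shared
seed, report every hypothesis with probability $\alpha-\alpha_L$, report
none with probability $\beta-\beta_L$, and otherwise run the algorithm.
The FDR is at most $\alpha$ and the miss rate at most $\beta$. The first
two branches have no turnover, which proves the upper bound in
\eqref{eq:main}. \qed

\medskip
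An analyst with a turnover target does not need to know $k$ or $\tau$.

\begin{corollary}[Adaptation]
Fix $\alpha\in(0,1)$ and $0<\rho_0<\rho<1$. Choose $u$ with
$\rho_0<\Gamma(u)<\rho$, and set $\Lambda=u/\sigma$ and
$M=162e^{u^2/4}/\{\rho-\Gamma(u)\}$. The list of
Algorithm~\ref{alg:main} has FDR at most $\alpha$ and turnover at most
$\rho$ for all $m,\theta,\Sigma$. Its miss rate tends to zero along every
sequence in Theorem~\ref{thm:main} with $\Gamma(\sigma\lambda_*)\le\rho_0$.
\end{corollary}
\begin{proof}
Eventually $\lambda_+\le\Lambda$. Apply Theorem~\ref{thm:ebh} and
\eqref{eq:power}.
\end{proof}

\section{The winner's curse forces turnover}\label{sec:lower}

Throughout this section $\Sigma=I$. We draw the effects from a prior and
let expectations include this draw. The coordinates receive i.i.d.\ pairs
of labels and effects. With probability $p_0>0$ a coordinate is
\emph{null}, and $\theta_i=0$. The effects of \emph{graded} coordinates
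have a subprobability density $g$ on $(0,\infty)$. Any remaining
probability is given to a third label with an arbitrary effect
distribution. Write $S=s(A)$, and let $S_g$ be the total allocation to
graded coordinates.

\begin{proposition}[Turnover under exponential or lighter tails]\label{prop:curse}
Suppose $g(t)e^{\lambda t}$ is nonincreasing and bounded by $g_0$, for
some $\lambda>0$. Every procedure with sFDR at most $\alpha$ satisfies,
for all $q\ge1$,
\begin{equation}\label{eq:curse}
 \E[d(A,A')]\ge\Gamma(\sigma\lambda)\,
 \E\left[\frac{S_g}S\one\{S\ge q\}\right]
 -\frac{2\sqrt{2\pi}\,g_0}{p_0}\,\alpha-\frac2{\sqrt q}.
\end{equation}
\end{proposition}

\begin{proof}
Abbreviate $\Gamma=\Gamma(\sigma\lambda)$ and put
\[
 T_i=\one\{i\text{ is graded}\}\{\Gamma-\sign(X_i-X_i')\},\qquad
 Q=\sum_iT_iA_i.
\]
Primed quantities are defined by exchanging the analyses. We first show
that the positive part of $Q$ is small.

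Given $X_i-\theta_i=y$, the difference $X_i-X_i'$ has law
$N(\sigma^2y,2\sigma^2-\sigma^4)$. The conditional mean $h(y)$ of its
sign is increasing in $y$. If $y$ is itself drawn from $N(\lambda,1)$,
the difference has law $N(\sigma^2\lambda,2\sigma^2)$. Hence
\begin{equation}\label{eq:h}
 \int h(y)\phi(y-\lambda)\dd y=\Gamma.
\end{equation}
We claim that, for all $x$,
\begin{equation}\label{eq:chi}
 \chi(x):=\int_0^\infty g(t)\phi(x-t)\{\Gamma-h(x-t)\}\dd t
 \le\sqrt{2\pi}\,g_0\phi(x).
\end{equation}
We use $|\Gamma-h|\le2$ and the identity
$e^{-\lambda t}\phi(x-t)=\phi(x)e^{(x-\lambda)t-t^2/2}$. For
$x\le\lambda$, these bound $\chi(x)$ by
$2g_0\phi(x)\int_0^\infty e^{-t^2/2}\dd t$, as claimed.

For $x>\lambda$, extend $g$ by $g(t)=g_0e^{-\lambda t}$ on $t\le0$.
Under the probability density proportional to $e^{-\lambda t}\phi(x-t)$,
the variable $x-t$ is $N(\lambda,1)$. By \eqref{eq:h}, the increasing
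function $t\mapsto\Gamma-h(x-t)$ then has mean zero. Its covariance with
the nonincreasing function $g(t)e^{\lambda t}$ is nonpositive. The
integrand in \eqref{eq:chi} therefore has a nonpositive integral over
all of $\R$. So $\chi(x)$ is at most the absolute value of the integral
over $t\le0$, which is at most
$2g_0\phi(x)\int_{-\infty}^0e^{-t^2/2}\dd t$. This proves \eqref{eq:chi}.

Put $\zeta=\sqrt{2\pi}\,g_0/p_0$. Dividing \eqref{eq:chi} by the marginal
density of $X_i$ gives
$\E[T_i\mid X_i]\le\zeta\,\Prob(i\text{ is null}\mid X_i)$. Given
$(X,\omega)$, the report $A$ is fixed and the $T_i$ are independent. Each
lies in $[\Gamma-1,\Gamma+1]$ and so has variance at most one. Thus $Q$
has conditional variance at most $\sum_iA_i^2\le S$, and
\[
 \E[Q_+\mid X,\omega]\le
 \zeta\,\E\Big[\sum_{i\text{ null}}A_i\Bigm|X,\omega\Big]+\sqrt S.
\]
Dividing by $S\vee q$ and using sFDR control yields
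\begin{equation}\label{eq:Q}
 \E\left[\frac{Q_+}{S\vee q}\right]\le\zeta\alpha+\frac1{\sqrt q}.
\end{equation}

We now compare the reports pointwise. For a graded coordinate,
\[
 |A_i-A_i'|\ge\sign(X_i-X_i')(A_i-A_i')
 =\Gamma\cdot(A_i+A_i')-T_iA_i-T_i'A_i'.
\]
Let $O=S-S_g$. The other coordinates contribute at least
$|O-O'|\ge\Gamma\cdot|O-O'|$ to $\|A-A'\|_1$, so
\[
 \|A-A'\|_1\ge\Gamma\cdot\{S+S'-2(O\wedge O')\}-Q-Q'.
\]
The inequality $4/(S+S')\le1/S+1/S'$ gives
\[
 1-\frac{2(O\wedge O')}{S+S'}\ge
 \frac12\left(\frac{S_g}S+\frac{S_g'}{S'}\right).
\]
This also holds when exactly one total is zero, with $0/0=0$.
On the event $S+S'\ge q$ we conclude that
\[
 d(A,A')\ge\frac\Gamma2\left(\frac{S_g}S\one\{S\ge q\}
 +\frac{S'_g}{S'}\one\{S'\ge q\}\right)
 -\frac{Q_+}{S\vee q}-\frac{Q'_+}{S'\vee q}.
\]
Off this event the right side is nonpositive. Take expectations and use
exchangeability and \eqref{eq:Q}.
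\end{proof}

\begin{example}[A two-group model]\label{ex:twogroup}
Suppose $90\%$ of the effects are zero and the rest are exponential with
mean one standard error. For replicate studies, $\Gamma(1)\approx.52$.
Every procedure with sFDR at most $.05$ has turnover at least
$.52\,\Prob(S\ge q)-.054-2/\sqrt q$. A procedure that usually makes many
discoveries therefore replaces nearly half of them on replication. No
choice of threshold, smoothing, or aggregation avoids this.
\end{example}

\subsection{The lower bound in Theorem~\ref{thm:main}}\label{sec:lowerproof}

We hide effects of size $\tau$ among many more graded effects with
similar statistics. A procedure that finds the former must give most of
its allocation to the latter.

By passing to subsequences, assume $\sigma\lambda_*\to u_*\in[0,\infty]$.
There is nothing to prove if $u_*=0$. Otherwise fix $u\in(0,u_*)$ and put
$\lambda=u/\sigma\ge u$. For some fixed $\kappa\in(0,1)$, eventually
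$\lambda\le(1-\kappa)\lambda_*$. Put $\eta=\kappa c/4$. Concavity in
$\lambda$ and \eqref{eq:facts} give
\begin{equation}\label{eq:gap}
 \lambda\tau-\lambda^2/2\le L-(\lambda_*-\lambda)(\tau-\lambda_*)
 \le(1-4\eta)L.
\end{equation}
Take $g(t)=e^{-\eta L-\lambda t}$, which has mass at most $e^{-\eta L}/u$.
Give the third label, called \emph{strong}, probability $e^{-(1-\eta)L}$
and effect $\tau$. Then $g_0=e^{-\eta L}\to0$ and $p_0\to1$.

Let $\mathcal I=[\tau-L^{1/4},\tau+L^{1/4}]$. By \eqref{eq:facts},
$\lambda\le\sqrt{2L}$, and eventually $x\ge\lambda$ throughout
$\mathcal I$. For $x\in\mathcal I$, \eqref{eq:gap} shows that the graded
part of the marginal density of $X_i$ is
\[
 e^{-\eta L-\lambda x+\lambda^2/2}\,\Phi(x-\lambda)
 \ge\tfrac12\exp\{-(1-3\eta)L-\sqrt2L^{3/4}\}.
\]
The strong part is at most $e^{-(1-\eta)L}$. For large $L$, the posterior
probability of the strong label is thus at most $e^{-\eta L}$ on
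$\mathcal I$. Let $S_{\mathcal I}$ be the total allocation to strong
coordinates with $X_i\in\mathcal I$. Conditioning on $(X,\omega)$ gives
\begin{equation}\label{eq:hidden}
 \E\left[\frac{S_{\mathcal I}}{1\vee S}\right]\le e^{-\eta L}.
\end{equation}

The number $N$ of strong coordinates is binomial with mean $ke^{\eta L}$.
With probability tending to one it is at least $N_0=ke^{\eta L}/2$, and
eventually $N_0\ge k$. Apply the miss rate requirement to the set of
strong coordinates, conditionally on the labels and effects. This gives
\[
 \E\left[\frac{S_{\mathcal I}}N\one\{N\ge N_0\}\right]
 \ge(1-\beta)\Prob(N\ge N_0)-2\Phi(-L^{1/4})=1-\beta-o(1).
\]
Put $\gamma=e^{-\eta L/2}$ and
$\mathcal E=\{N\ge N_0,\ S_{\mathcal I}\ge\gamma N\}$. Since
$S_{\mathcal I}\le N$, we obtain $\Prob(\mathcal E)\ge1-\beta-o(1)$.
On $\mathcal E$ we have $S\ge q:=\gamma N_0\to\infty$, and the allocation
to strong coordinates is at most $N\le S_{\mathcal I}/\gamma$. Subtract
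the null and strong shares, using sFDR control and \eqref{eq:hidden}:
\[
 \E\left[\frac{S_g}S\one\{S\ge q\}\right]
 \ge\Prob(\mathcal E)-\alpha-\frac{e^{-\eta L}}\gamma
 \ge1-\alpha-\beta-o(1).
\]
By Proposition~\ref{prop:curse}, the turnover averaged over the prior is
at least $(1-\alpha-\beta)\Gamma(u)-o(1)$, uniformly over procedures.
The supremum over $\theta$ is at least this average. Letting
$u\uparrow u_*$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Stability without a shared seed}\label{sec:seedless}

With a shared seed, lists and fractional reports have the same minimax
turnover in the limit. Without one they behave differently. The
obstruction for lists is a standard continuity argument from the
replicability literature \citep{ILPS22,HIY25}.

\begin{proposition}[Lists need a shared seed]
Let $\sigma=1$, $\Sigma=I$, and $\alpha,\beta<1/2$. Suppose a list
procedure with independent $\omega,\omega'$ has FDR at most $\alpha$, and
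miss rate at most $\beta$ for some $k\le m$ and $\tau<\infty$. Then its
turnover is at least $1/2$ for some $\theta$.
\end{proposition}
\begin{proof}
The probability of a nonempty list is continuous in $\theta$. It is at
most $\alpha$ at $\theta=0$ and at least $1-\beta$ at
$\theta=(\tau,\ldots,\tau)$. Where it equals $1/2$, exactly one of the
two lists is empty with probability $1/2$.
\end{proof}

A fractional report can grow gradually out of the empty report. Fix an
integer $r_0\ge2$, and let $\mathcal R$ consist of $1$ and the numbers
$2^jr_0\le m$ with $j\ge0$. Put $F_i=\alpha\mathsf e(X_i)/m$ and
$\psi(y)=1\wedge(2-y)_+$, and define
\begin{equation}\label{eq:seedless}
 N_r=\#\{i:rF_i\ge1\},\qquad
 A_i=\max_{r\in\mathcal R}\ r^{-\psi(N_r/r)}\,(1\wedge rF_i).
\end{equation}
The scale $r$ is phased in as its count $N_r$ rises from $r$ to $2r$.

\begin{theorem}[Deterministic stable allocations]\label{thm:seedless}
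For every $\Sigma$, the report \eqref{eq:seedless} has sFDR at most
$\alpha$. For every $0<\lambda\le\Lambda\wedge\sqrt{2L}$, its miss rate is
at most \eqref{eq:miss} with $\Delta=\log\{8r_0(\lambda+2)^2/\alpha\}$.
For $\Sigma=I$ and every $\theta$,
\[
 \E[d(A,A')]\le\Gamma(\sigma\Lambda)+\frac{50\log r_0}{\sqrt{r_0}}.
\]
\end{theorem}

\begin{proof}
If $N_r\le r$, the $r$th term in \eqref{eq:seedless} is at most $F_i$.
If $N_r>r$, then $s(A)\ge r^{1-\psi(N_r/r)}$, so the term is at most
$F_is(A)$. Hence $A_i\le F_i\{1\vee s(A)\}$, which is the stable
e-self-consistency condition of \citet{Ram26}. Dividing by $1\vee s(A)$
and summing expectations over the nulls proves sFDR control.

For the miss rate, let $r$ be the largest element of $\mathcal R$ not
exceeding $k/4$ if $k\ge4r_0$, and let $r=1$ otherwise. In both cases
$r\ge k/(4r_0)$. If at least half of $K$ has $rF_i\ge1$, then
$r^{-\psi(N_r/r)}=1$ and all these indices receive one. The missed
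fraction is therefore at most twice the fraction of $K$ with $rF_i<1$.
Apply \eqref{eq:clear} with $y=L+\log(4r_0/\alpha)$.

For turnover, define $\widetilde A$ by replacing each $N_r$ by its mean
$\nu_r$. This report applies one fixed function with $\Lambda$-Lipschitz
logarithm to each coordinate. By Lemma~\ref{lem:overlap}, its turnover is
at most $\Gamma(\sigma\Lambda)$. Moreover,
\[
 \max_i|\log A_i-\log\widetilde A_i|\le
 \Xi:=\sum_{r\in\mathcal R}|\psi(N_r/r)-\psi(\nu_r/r)|\log r.
\]
In the notation of the proof of Lemma~\ref{lem:overlap},
$d=\tanh\{\frac12\log(S_+/S_-)\}$. Thus
$d(A,A')\le d(\widetilde A,\widetilde A')+\Xi+\Xi'$.

Under independence, $N_r$ has variance at most $\nu_r$. If $\nu_r\le4r$,
then $\E|\psi(N_r/r)-\psi(\nu_r/r)|\le\sqrt{\nu_r}/r\le2/\sqrt r$.
If $\nu_r>4r$, the same expectation is at most
$\Prob(N_r<2r)\le2/\sqrt{\nu_r}\le2/\sqrt r$. Consequently
\[
 \E[\Xi]\le\frac{2\log r_0}{\sqrt{r_0}}\sum_{j\ge0}(j+1)2^{-j/2}
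 \le\frac{25\log r_0}{\sqrt{r_0}}.\qedhere
\]
\end{proof}

Take level $1/L$, $r_0=\lceil L\rceil$, and $\Lambda=\lambda_+$ as in
Section~\ref{sec:upperproof}. By \eqref{eq:power}, the sFDR and miss rate
vanish. For independent tests the turnover is at most
$\Gamma(\sigma\lambda_*)+o(1)$. By Theorem~\ref{thm:main}, no procedure
with vanishing errors does better, even with a shared seed.

\section{Discussion}\label{sec:discussion}

Control of FDR or sFDR does not make a report reproducible, even when
power is high. Agreement has its own signal boundary, and
Theorem~\ref{thm:main} locates it. At the ordinary boundary
$\tau\asymp\sqrt L$, small turnover is possible only for analyses whose
correlation is $1-O(1/L)$. For independent replications, it requires
$\tau\asymp L$. The results also identify a precise benefit of fractional
reporting. It does not lower the boundary, but for independent tests it
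lets analysts reach the boundary without coordinating their
randomization.

Some limits on the scope should be kept in mind. The factor
$1-\alpha-\beta$ is attained by occasionally reporting everything or
nothing, which we do not recommend. Algorithm~\ref{alg:main} omits this
step and is optimal as the two error rates tend to zero. Its
finite-sample constants have not been optimized. For $\sigma<1$, each
analyst sees only the statistics in \eqref{eq:model} or
Corollary~\ref{cor:B}, and cannot separately observe the shared noise.
The guarantees are uniform over effects. Example~\ref{ex:twogroup} shows
that the difficult effect distributions are ordinary ones, but effects
separated by a wide gap can be reported stably at a smaller sample size.

Two questions remain open. Under arbitrary correlation and without a
seed, Example~\ref{ex:bonf} reaches the boundary when
$\log k=o(\log m)$, and we do not know the boundary for larger $k$.
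It would also be useful to know the corresponding tradeoff for variable
selection in regression, where the design couples the test statistics to
the other effects.

\appendix

\section{Rounding allocations to lists}\label{app:round}

The first lemma bounds the extra turnover caused by rounding. The second
shows that this cost has a bounded integral over the shift $W$ in
Algorithm~\ref{alg:main}.

\begin{lemma}[Cost of rounding]\label{lem:round}
Let $a,a'\in[0,1]^m$ and $S=s(a)+s(a')>0$. For independent uniform
variables $U_i$, put $R=\{i:U_i\le a_i\}$ and $R'=\{i:U_i\le a_i'\}$. Then
\[
 \E[d(R,R')]\le d(a,a')+\frac{20\,\|a-a'\|_1}{(1\vee S)^2}.
\]
\end{lemma}
\begin{proof}
Let $N_i=\one\{i\in R\}+\one\{i\in R'\}$ and $N_{-i}=\sum_{j\ne i}N_j$.
The index $i$ is in exactly one list when $N_i=1$, so independence gives
\[
 \E[d(R,R')]=\sum_i|a_i-a_i'|\,\E\left[\frac1{1+N_{-i}}\right].
\]
It suffices to bound the last expectation by $1/S+20/(1\vee S)^2$. For
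$S\le5$ this quantity is at least one. Suppose $S>5$, and put
$\nu=\E[N_{-i}]\ge S-2\ge3S/5$. For $t\in(0,1)$ and $y\in[0,2]$,
convexity gives $t^y\le1-y(1-t^2)/2$. Therefore
\begin{align*}
 \E\left[\frac1{1+N_{-i}}\right]=\int_0^1\E[t^{N_{-i}}]\dd t
 &\le\int_0^1e^{-\nu(1-t^2)/2}\dd t\\
 &\le\int_0^1te^{-\nu(1-t^2)/2}\dd t+\int_0^1(1-t)e^{-\nu(1-t)/2}\dd t\\
 &\le\frac1\nu+\frac4{\nu^2}
 \le\frac1S+\frac{10/3+100/9}{S^2}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Averaging over the shift]\label{lem:integral}
For $x\in\R^m$ and $\bar s(w)=\sum_i(1\wedge e^{w+x_i})$,
\[
 \int_{-\infty}^\infty
 \frac{\sum_ie^{-|w+x_i|}}{\{1\vee\bar s(w)\}^2}\dd w\le4.
\]
\end{lemma}
\begin{proof}
Order the coordinates so that $x_1\ge\cdots\ge x_m$. For almost every
$w$, the terms of the numerator with $w+x_i<0$ sum to the derivative of
$\bar s$. They contribute at most $\int_0^\infty(1\vee y)^{-2}\dd y=2$.
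When $w+x_i\ge0$ we have $\bar s(w)\ge i$. The remaining terms therefore
contribute at most $\sum_ii^{-2}<2$.
\end{proof}

\end{document}
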